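Claude

*Autonomous unpublished manuscript*

CONVERGENCE CRITERION AND OPTIMAL CONVERGENCE BALL OF THE KING-WERNER METHOD UNDER LIPSCHITZ CONDITIONS ON THE FIRST DERIVATIVE

**Abstract.** The King-Werner method in Banach spaces is studied under Lipschitz conditions with $L$-average on the first derivative, where $L$ is positive, continuous and nondecreasing. The method is shown to converge when its first step is at most $54/55$ of the bound that guarantees a solution. The factor cannot in general be replaced by $1$, and the criterion belongs to a family that contains the one of Ye, Li and Hou. Under the radius Lipschitz condition on the first derivative, the optimal radius of the convergence ball over all Banach spaces is determined. It is always larger than the radius that Ye, Li and Hou obtained from stronger hypotheses.

## 1. INTRODUCTION

Consider the equation $f(x)=0$, where $f$ maps a ball of a real or complex Banach space $E$ into a Banach space $F$. The method of King [7] and Werner [13] starts from $x_0=y_0$ and computes

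$$
\begin{aligned}
x_{n+1}&=x_n-f'(y_n)^{-1}f(x_n),\\
z_{n+1}&=x_{n+1}-f'(y_n)^{-1}f(x_{n+1}),\qquad n=0,1,\dots,\\
y_{n+1}&=(x_{n+1}+z_{n+1})/2.
\end{aligned}\tag{1.1}
$$

Like Newton's method, it needs one value of $f$ and one of $f'$ per step. For smooth $f$ its order is $1+\sqrt2$.

Convergence criteria involving higher derivatives were given by Han and Wang [5], Huang [6], and Wang, Li and Lai [12]. The work closest to this paper is that of Ye, Li and Hou [14]. They take a positive, increasing, convex function $L$, define $r$ and $b$ by $\int_0^rL(u)\,du=1$ and $b=\int_0^ruL(u)\,du$, and assume

$$
\begin{gathered}
\|f'(x_0)^{-1}f''(x_0)\|\le L(0),\\
\|f'(x_0)^{-1}(f''(x')-f''(x))\|\le L(\|x-x_0\|+\|x'-x\|)-L(\|x-x_0\|)
\end{gathered}\tag{1.2}
$$

whenever $\|x-x_0\|+\|x'-x\|\le r$. Their Theorem 3.1 gives convergence if $\beta=\|f'(x_0)^{-1}f(x_0)\|\le b$. Their Theorem 4.1 gives a convergence ball when (1.2) holds with a zero $x^*$ in place of $x_0$. Further semilocal and local sufficient conditions appear in [1-4, 8].

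For Newton's method no second derivative is needed. Wang obtained the criterion $\beta\le b$ in [10], and the optimal convergence ball in [11], from conditions on $f'$ alone; see also [9]. To our knowledge, no optimal radius has been found for (1.1). Here both theorems of [14] are improved under Wang's conditions.

In Section 3 we prove convergence for $\beta\le 54b/(54+\theta)$, where $\theta\in[0,1]$ measures the error of the midpoint rule for $f'$. Hypothesis (1.2) allows $\theta=0$, which gives [14, Theorem 3.1]. Wang's condition on $f'$ always allows $\theta=1$. Thus dropping all assumptions on $f''$ costs less than two percent, and an example shows that some loss is unavoidable. We do not claim that $54/55$ is the best factor.

In Section 4 we find the optimal radius $r^*$ for the class of all operators, in all Banach spaces, whose first derivative satisfies the radius Lipschitz condition on $\mathbf B(x^*,r)$. Section 5 treats two special functions $L$. For constant $L$ the radius grows from $0.4/L$ to at least $0.603/L$. For Smale's function it grows from about $0.126/\gamma$ to at least $0.210/\gamma$.

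## 2. PRELIMINARIES

We write $\mathbf B(x,r)$ for an open ball and $\overline{\mathbf B}(x,r)$ for its closure. The operator $f$ is continuously Fréchet differentiable on the ball under consideration, and $f'$ is invertible at its center. Let $L:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and put

$$
\omega(t)=\int_0^tL(u)\,du,\qquad \varphi(t)=\int_0^t\omega(u)\,du,\qquad \psi(t)=\int_0^tuL(u)\,du=t\omega(t)-\varphi(t).\tag{2.1}
$$

Define $r$ by $\omega(r)=1$ and let $b=\psi(r)$. Our results depend only on the values of $L$ on $[0,r]$. The function $\omega$ is convex, and for $\kappa\ge1$,

$$
2\varphi(t)\le t\omega(t),\qquad \omega(\kappa t)\ge\kappa\omega(t),\qquad \varphi(\kappa t)\ge\kappa^2\varphi(t),\qquad \psi(\kappa t)\ge\kappa^2\psi(t).\tag{2.2}
$$

We also use

$$
m(t)=1-\omega(t),\qquad D(t,s)=\varphi(t)-\varphi(s)-\omega(s)(t-s)\ge0 .
$$

**Definition 2.1.** (a) The derivative $f'$ satisfies the *Lipschitz condition with $L$-average* on $\overline{\mathbf B}(x_0,r)$ (cf. [10]) if, whenever $\|x-x_0\|+\|x'-x\|\le r$,

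$$
\|f'(x_0)^{-1}(f'(x')-f'(x))\|\le\omega(\|x-x_0\|+\|x'-x\|)-\omega(\|x-x_0\|).\tag{2.3}
$$

(b) The operator $f$ satisfies the *midpoint condition with defect* $\theta\in[0,1]$ if, whenever $\|x-x_0\|\le t$, $\|y-x\|\le s-t$, $2s-t\le r$ and $z=2y-x$,

$$
\|f'(x_0)^{-1}(f(z)-f(x)-f'(y)(z-x))\|\le D(2s-t,s)+(2\theta-1)D(t,s).\tag{2.4}
$$

(c) The derivative $f'$ satisfies the *radius Lipschitz condition with $L$-average* on $\mathbf B(x^*,r)$ (cf. [11]) if, for all $x$ in this ball and $0\le\tau\le1$,

$$
\|f'(x^*)^{-1}(f'(x)-f'(x^*+\tau(x-x^*)))\|\le\omega(\|x-x^*\|)-\omega(\tau\|x-x^*\|).\tag{2.5}
$$

Since $\omega$ is convex and increasing, (2.3) gives

$$
\|f'(x_0)^{-1}(f'(x')-f'(x))\|\le\omega(t')-\omega(t)\quad\text{if }\ \|x-x_0\|\le t,\ \ \|x'-x\|\le t'-t,\ \ t'\le r.\tag{2.6}
$$

**Lemma 2.1.** (i) *Condition (2.3) implies (2.4) with $\theta=1$.*

(ii) *If $L$ is convex, (1.2) implies (2.3), and it implies (2.4) with $\theta=0$. With $x^*$ in place of $x_0$, it implies (2.5).*

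*Proof.* We may assume that $f'$ is the identity at the center.

(i) Integrating (2.6) over the segments $[y,z]$ and $[x,y]$ gives

$$
\|f(z)-f(y)-f'(y)(z-y)\|\le D(2s-t,s),\qquad \|f(y)-f(x)-f'(y)(y-x)\|\le D(t,s).
$$

Add these inequalities.

(ii) By (1.2), $\|f''(x)\|\le L(\|x-x_0\|)$. Integration along segments gives (2.3), and likewise (2.5). Put $e=y-x$ and $\varepsilon=s-t$. Taylor's formula gives

$$
f(z)-f(x)-f'(y)(z-x)=\int_0^1(1-\tau)\,[f''(y+\tau e)-f''(y-\tau e)]\,e^2\,d\tau .
$$

Here $\|y-\tau e-x_0\|\le s-\tau\varepsilon$. By (1.2) and the convexity of $L$, the norm of the integral is at most

$$
\varepsilon^2\int_0^1(1-\tau)[L(s+\tau\varepsilon)-L(s-\tau\varepsilon)]\,d\tau=D(2s-t,s)-D(t,s).\qquad\blacksquare
$$

Fix $\beta>0$ and $\theta\in[0,1]$. The majorizing sequences start from $t_0=s_0=r_0=0$ and $\beta_0=\beta$. With $D_n=D(t_n,s_n)$, they are defined by

$$
\begin{aligned}
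t_{n+1}&=t_n+\frac{\beta_n}{m(s_n)},&\qquad \beta_{n+1}&=D(t_{n+1},s_n)+(2\theta-1)D_n,\\
r_{n+1}&=t_{n+1}+\frac{\beta_{n+1}}{m(s_n)},& s_{n+1}&=\frac{t_{n+1}+r_{n+1}}2 .
\end{aligned}\tag{2.7}
$$

For $\theta=0$ these are the sequences of [14]. For $\theta>0$ each step adds an error $2\theta D_n$, and the next lemma controls the sum of these errors.

**Lemma 2.2.** *Suppose that, for some $N\ge0$, the terms of index at most $N$ are defined and nonnegative, and that*

$$
\beta+2\theta\sum_{k=1}^ND_k+\frac{\theta\beta_N}{54}\le b.\tag{2.8}
$$

*Then the sequences are defined for all $n$, and*

$$
t_n\le s_n\le r_n\le t_{n+1}<r,\qquad 0\le\beta_{n+1}\le\beta_n/2.\tag{2.9}
$$

*Proof.* Let $H(t)=b-t+\varphi(t)=\int_t^rm(u)\,du$. We have $\beta_0\le b=H(t_0)$. Assume that $\beta_k\le H(t_k)$ for $k\le n$ and that (2.9) holds for all indices below $n$. We prove (2.9) for $n$, and then $\beta_{n+1}\le H(t_{n+1})$.

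For $n\ge1$ we have $s_{n-1}\le t_n$, and therefore

$$
0\le s_n-t_n\le\frac{H(t_n)}{2m(t_n)}<\frac{r-t_n}2 .
$$

This also holds for $n=0$. Since $m$ is concave and strictly decreasing,

$$
\beta_n\le H(t_n)\le(r-t_n)\,m\Big(\frac{t_n+r}2\Big)<(r-t_n)\,m(s_n).
$$

Hence $t_{n+1}<r$. The inequality $r_n\le t_{n+1}$ is trivial for $n=0$, and otherwise follows from $m(s_n)\le m(s_{n-1})$. In particular $t_{n+1}-s_n\ge s_n-t_n$. As $L$ is nondecreasing,

$$
2D_n\le L(s_n)(s_n-t_n)^2\le L(s_n)(t_{n+1}-s_n)^2\le 2D(t_{n+1},s_n),
$$

so $\beta_{n+1}\ge0$.

Put $\mu_n=m(t_{n+1})/m(s_n)\in(0,1]$ and $\Delta=\omega(t_{n+1})-\omega(s_n)=(1-\mu_n)m(s_n)$. Convexity of $\omega$ gives $2D(t_{n+1},s_n)\le\Delta\,(t_{n+1}-s_n)$. Also $\Delta\ge L(s_n)(s_n-t_n)$, so $2D_n\le\Delta\,(s_n-t_n)$. Adding, we get

$$
2\beta_{n+1}\le\Delta\,(t_{n+1}-t_n)=(1-\mu_n)\beta_n.\tag{2.10}
$$

This proves (2.9) for $n$.

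Next let $n\ge1$ and $\mu=\mu_{n-1}$. Then

$$
H(s_n)\ge H(t_n)-m(t_n)(s_n-t_n)\ge(1-\mu/2)\beta_n,
$$

$$
L(s_n)H(s_n)\le\int_{s_n}^rL(u)m(u)\,du=\frac{m(s_n)^2}2\le\frac{\mu^2m(s_{n-1})^2}2 .
$$

By (2.10) for $n-1$, we have $(1+\mu)\beta_n\le(1-\mu)(\beta_{n-1}-\beta_n)$. Consequently

$$
2D_n\le\frac{L(s_n)\beta_n^2}{4m(s_{n-1})^2}\le\frac{\mu^2\beta_n}{4(2-\mu)}\le\frac{\mu^2(1-\mu)}{4(2-\mu)(1+\mu)}(\beta_{n-1}-\beta_n)\le\frac{\beta_{n-1}-\beta_n}{54},\tag{2.11}
$$

because $\mu^2(1-\mu)\le4/27$ and $(2-\mu)(1+\mu)\ge2$.

Finally, $H(t_{k+1})-H(t_k)+\beta_k=D(t_{k+1},s_k)-D_k=\beta_{k+1}-2\theta D_k$. Summing over $k\le n$ and using $D_0=0$ gives

$$
H(t_{n+1})-\beta_{n+1}=b-\beta-2\theta\sum_{k=1}^nD_k .
$$

By (2.11), $2\sum_{N<k\le n}D_k\le\beta_N/54$. So the right side is nonnegative by (2.8). ∎

**Remark 2.1.** Nothing is assumed about $f$ outside the ball of radius $r$, so an iterate that leaves the closed ball yields a counterexample. To be precise, let $\dim E<\infty$ and consider the first of $x_1,y_1,x_2,y_2,\dots$ that lies outside it. If this point is $y_N$, change $f$ near $y_N$ so that $f'(y_N)=0$. If it is $x_N$, first change $f$ near $x_N$ so that $y_N\ne x_N$ is also outside, and then do the same. The operator is unchanged on the ball, and (1.1) breaks down.

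## 3. CONVERGENCE CRITERION OF THE KING-WERNER METHOD

**Theorem 3.1.** *Suppose that (2.3) holds, and let $\theta\in[0,1]$ be such that (2.4) holds. Let $\beta>0$ satisfy $\|f'(x_0)^{-1}f(x_0)\|\le\beta$. If*

$$
\beta\le\frac{54}{54+\theta}\,b,
$$

*or more generally if the hypothesis of Lemma 2.2 holds, then (1.1) is well defined and $\{x_n\}$ converges to a zero $x^*\in\overline{\mathbf B}(x_0,r)$ of $f$. With $t^*=\lim t_n$,*

$$
\|x^*-x_n\|\le t^*-t_n,\qquad\|f'(x_0)^{-1}f(x_n)\|\le\beta_n .
$$

*In particular, (2.3) and $\beta\le\frac{54}{55}b$ suffice for convergence.*

*Proof.* The first criterion is (2.8) with $N=0$, so Lemma 2.2 applies. Replacing $f$ by $f'(x_0)^{-1}f$, we may assume $f'(x_0)=I$. Put $z_0=x_0$. Following the induction scheme of [14], we show that

$$
\|f(x_n)\|\le\beta_n,\qquad\|z_n-x_n\|\le r_n-t_n,\qquad\|x_{n+1}-z_n\|\le t_{n+1}-r_n.\tag{3.1}
$$

This is clear for $n=0$. Suppose it holds up to $n$. Then $x_n,y_n,z_n,x_{n+1}$ are within $t_n,s_n,r_n,t_{n+1}$ of $x_0$, respectively. By (2.6) and the Banach lemma, $\|f'(y_n)^{-1}\|\le1/m(s_n)$. From (1.1),

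$$
\begin{aligned}
f(x_{n+1})={}&[f(z_n)-f(x_n)-f'(y_n)(z_n-x_n)]\\
&+\int_0^1[f'(z_n+\tau(x_{n+1}-z_n))-f'(y_n)](x_{n+1}-z_n)\,d\tau .
\end{aligned}
$$

By (2.4), the first term has norm at most $D(r_n,s_n)+(2\theta-1)D_n$. By (2.6), the second has norm at most

$$
\int_{r_n}^{t_{n+1}}(\omega(u)-\omega(s_n))\,du=D(t_{n+1},s_n)-D(r_n,s_n).
$$

Thus $\|f(x_{n+1})\|\le\beta_{n+1}$, and hence $\|z_{n+1}-x_{n+1}\|\le r_{n+1}-t_{n+1}$.

It follows that $\|y_{n+1}-y_n\|\le s_{n+1}-s_n$. So $f'(y_{n+1})^{-1}$ exists and has norm at most $1/m(s_{n+1})$. Since

$$
x_{n+2}-z_{n+1}=f'(y_n)^{-1}[f'(y_{n+1})-f'(y_n)]f'(y_{n+1})^{-1}f(x_{n+1}),
$$

we obtain

$$
\|x_{n+2}-z_{n+1}\|\le\frac{m(s_n)-m(s_{n+1})}{m(s_n)m(s_{n+1})}\,\beta_{n+1}=t_{n+2}-r_{n+1}.
$$

This proves (3.1). Therefore $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$, and $\{x_n\}$ converges with the stated bound. The limit is a zero of $f$ because $\beta_n\to0$. The last assertion follows from Lemma 2.1(i). ∎

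**Remark 3.1.** By Lemma 2.1(ii), the case $\theta=0$ contains [14, Theorem 3.1]. No criterion under (2.3) can go beyond $b$, since $\beta-t+\varphi(|t|)$ has no real zero when $\beta>b$. The next result shows that even $b$ cannot always be reached.

**Proposition 3.1.** *There are a convex $L$ and a $C^\infty$ map $f$ on $\mathbb R^2$, with the maximum norm, such that (2.3) holds and $\|f'(x_0)^{-1}f(x_0)\|<b$, but $x_3\notin\overline{\mathbf B}(x_0,r)$.*

*Proof.* Let $\beta$ be small, let $P(\xi)=\beta-\xi+\xi^2/2$, and let $\tau^*$ be the smaller zero of $P$. Write $\tau_n,\sigma_n$ for the iterates $x_n,y_n$ of (1.1) applied to $P$ from $0$. With $e=\beta^2/4$,

$$
\tau_1=\beta,\qquad\sigma_1=\beta+e,\qquad\tau_2=\beta+\frac{2e}{1-\sigma_1},\qquad P(\tau_2)=\frac{2e^2\sigma_1}{(1-\sigma_1)^2}.
$$

Hence $\tau_2\le\sigma_2\le\tau^*$ and $\tau^*-\tau_2=O(\beta^5)$. Put

$$
\delta=\beta^{9/2},\qquad L(u)=1+\frac{(u-\tau^*+2\delta)_+}{8\delta^2}.
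$$

Then $\omega(\tau^*+2\delta)>1$, so $r<\tau^*+2\delta$. The minimum of $\beta-t+\varphi(t)$ is $\beta-b$. Its value at $\tau^*+\delta$ is $P(\tau^*+\delta)+9\delta/16<0$, so $\beta<b$.

Fix $\kappa>0$ and smooth real functions $k_0$ on $\mathbb R$ and $c_0$ on $\mathbb R^2$, independent of $\beta$ and supported within $1/2$ of the origin, such that

$$
|k_0''|\le1,\qquad k_0'(0)=\kappa,\qquad\|c_0''\|\le1/8,\qquad c_0'(0)=(0,-\kappa).
$$

Apply (1.1) from $x_0=0$ to

$$
f_0(\xi,\eta)=\big(P(\xi),\ -\eta+e^2k_0((\xi-\sigma_1)/e)\big).
$$

With $\zeta=\kappa e(\tau_2-\tau_1)\ge\kappa\beta^4/8$, this gives

$$
x_1=(\tau_1,0),\qquad y_1=(\sigma_1,0),\qquad x_2=(\tau_2,\zeta),\qquad y_2=(\sigma_2,\ \zeta/2+O(\beta^7)).
$$

Let $f$ be obtained by adding $c(x)=\delta c_0((x-y_2)/\delta)$ to the first component of $f_0$. Since $\delta=o(\zeta)$, the support of $c$ avoids $x_0,x_1,y_1,x_2$, so the points above are unchanged. On this support $\|x\|\ge\tau^*-\delta$, and therefore $L(\|x\|)\ge1+1/(8\delta)$. Thus $\|f''(x)\|\le L(\|x\|)$ everywhere. As $f'(0)=-I$ and $f(0)=(\beta,0)$, the hypotheses hold.

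The first coordinate of $x_3$ is

$$
\tau_2+\frac{P(\tau_2)+\kappa\zeta}{1-\sigma_2}\ge\tau^*+\frac{\kappa^2\beta^4}8-O(\beta^5)>\tau^*+2\delta>r.\qquad\blacksquare
$$

## 4. CONVERGENCE BALL OF THE KING-WERNER METHOD

In this section $t_n,s_n,r_n$ denote new sequences, which will bound the distances of $x_n,y_n,z_n$ from the solution. Given $t_0=s_0\in(0,r)$, put

$$
\begin{gathered}
q_n=\omega(s_n),\qquad a_0=\psi(t_0),\qquad a_n=\varphi(t_n)+q_nt_n\quad(n\ge1),\\
t_{n+1}=\frac{a_n}{1-q_n},\qquad r_{n+1}=\frac{\varphi(t_{n+1})+q_nt_{n+1}}{1-q_n},\qquad s_{n+1}=\frac{a_n+\varphi(t_{n+1})+q_nr_{n+1}}2 .
\end{gathered}\tag{4.1}
$$

We say that the recursion *escapes at step $N$* if $N$ is the first index with $\max(t_N,s_N)\ge r$, and we stop it there. Define

$$
r^*=\sup\{t_0\in(0,r):\ \text{(4.1) never escapes}\}.\tag{4.2}
$$

Since $t_1\to\infty$ as $t_0\to r$, we have $r^*<r$.

The quantities of index $n+1$ are nondecreasing functions of $(a_n,q_n)$, and these functions do not depend on $n$. This gives the following test.

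**(T)** If there is no escape up to step $n$, and $a_n\le a_{n-1}$ and $q_n\le q_{n-1}$, then the recursion never escapes.

**Lemma 4.1.** (i) *$\omega(r^*)\ge1/2$.*

(ii) *If $t_0<r^*$, then (4.1) never escapes and $t_n\le r\,(t_0/r^*)^{2^n}$.*

*Proof.* Write $p_n=\varphi(t_n)/t_n$. By (2.2), $\varphi(t)/t$ is increasing and is at most $\omega(t)/2$.

(i) Let $\omega(t_0)=1/2$. Then $t_1=(1-2p_0)t_0$, so $p_1\le p_0\le1/4$ and $2s_1=(1+2p_1)t_1\le t_0$. Hence $q_1\le1/4$ and $a_1\le t_1/2=a_0$. Now apply (T).

(ii) Take a non-escaping start $\bar t_0=\kappa t_0$ with $\kappa>1$, and mark its sequences by bars. Suppose that $\bar t_n\ge Kt_n$ and $\bar s_n\ge Ks_n$ with $K\ge1$. By (2.2), $\bar q_n\ge Kq_n$ and $\bar a_n\ge K^2a_n$. So $\bar t_{n+1},\bar r_{n+1},\bar s_{n+1}$ are at least $K^2$ times $t_{n+1},r_{n+1},s_{n+1}$. By induction $\max(t_n,s_n)\le r\kappa^{-2^n}$. Let $\bar t_0\to r^*$. ∎

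**Theorem 4.1.** *Let $f(x^*)=0$, and suppose that (2.5) holds on $\mathbf B(x^*,r)$. Then for every $x_0\in\mathbf B(x^*,r^*)$ the iteration (1.1) is well defined and converges to $x^*$, with*

$$
\|x_n-x^*\|\le r\Big(\frac{\|x_0-x^*\|}{r^*}\Big)^{2^n}.
$$

*Proof.* We may assume $x^*=0$, $f'(0)=I$ and $t_0=\|x_0\|>0$. Write $f(x)=x-\Phi(x)$. By (2.5) and integration along rays,

$$
\|\Phi'(x)\|\le\omega(\|x\|),\qquad\|\Phi(x)\|\le\varphi(\|x\|),\qquad\|\Phi(x)-\Phi'(x)x\|\le\psi(\|x\|).
$$

Put $B_n=\Phi'(y_n)$ and $u_n=\Phi(x_n)-B_nx_n$. The first two lines of (1.1) become

$$
(I-B_n)x_{n+1}=u_n,\qquad(I-B_n)z_{n+1}=\Phi(x_{n+1})-B_nx_{n+1}.\tag{4.3}
$$

When these equations are added, the term $B_nx_{n+1}$ cancels:

$$
2y_{n+1}=u_n+\Phi(x_{n+1})+B_nz_{n+1}.\tag{4.4}
$$

Suppose that $\|x_n\|\le t_n$ and $\|y_n\|\le s_n$. Then $\|B_n\|\le q_n<1$ and $\|u_n\|\le a_n$, where for $n=0$ we use $y_0=x_0$. Now (4.3) and (4.4) give, in turn,

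$$
\|x_{n+1}\|\le t_{n+1},\qquad\|z_{n+1}\|\le r_{n+1},\qquad\|y_{n+1}\|\le s_{n+1}.
$$

By Lemma 4.1(ii), the points $x_n,y_n$, at which $f$ and $f'$ are evaluated, stay in $\mathbf B(0,r)$, and the estimate follows. ∎

**Remark 4.1.** By Lemma 2.1(ii), the hypothesis of [14, Theorem 4.1] implies (2.5). The radius $\bar r$ in that theorem is defined by

$$
1-\omega(\bar r)=\bar r\int_0^1[uL(\bar ru)+2(1-u)L(\bar r(2u+1))]\,du .
$$

The right side is at least $\psi(\bar r)/\bar r+\bar rL(\bar r)\ge\frac32\omega(\bar r)$. Hence $\omega(\bar r)\le2/5<1/2\le\omega(r^*)$, and so $r^*>\bar r$ for every $L$.

To prove that $r^*$ is optimal we need two more lemmas.

**Lemma 4.2.** *Suppose that (4.1) escapes at step $N$, and let $1\le n<N$. Then*

(i) *$s_n\ge a_{n-1}$;*

(ii) *$\varphi(t_n)\le a_{n-1}$, provided $t_{n+1}<r$.*

*Both statements remain true if the relation $\omega(r)=1$ is weakened to $\omega(r)\le1$.*

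*Proof.* Keep the notation $p_n=\varphi(t_n)/t_n$. For $n\ge1$, (4.1) gives $2(s_n-a_{n-1})=r_n-t_n$ and

$$
r_n\ge t_n\iff2q_{n-1}+p_n\ge1,\qquad t_{n+1}\ge t_n\iff2q_n+p_n\ge1 .
$$

(i) Suppose that $n<N$ is the first index with $s_n<a_{n-1}$, that is, with $r_n<t_n$. We claim that $a_{n-1}<s_{n-1}$. For $n=1$ this holds because $a_0\le q_0t_0$.

Let $n\ge2$. Then $2q_{n-1}+p_{n-1}<1$, since otherwise $t_n\ge t_{n-1}$, hence $p_n\ge p_{n-1}$, and hence $r_n\ge t_n$. Using also $r_{n-1}\ge t_{n-1}$, we get

$$
2a_{n-1}<t_{n-1}+\varphi(t_{n-1})\le(1-q_{n-2})t_{n-1}+\varphi(t_{n-1})+q_{n-2}r_{n-1}=2s_{n-1}.
$$

This proves the claim. Thus $s_n<s_{n-1}$, so $q_n<q_{n-1}$ and

$$
a_n<t_n(p_n+q_{n-1})<t_n(1-q_{n-1})=a_{n-1}.
$$

By (T) there is no escape, a contradiction.

(ii) Put $p=p_n$ and $q=q_{n-1}$, and suppose that $\varphi(t_n)>a_{n-1}$, that is, $p>1-q$. Since $2p\le\omega(t_n)<1$,

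$$
r_n=\frac{p+q}{1-q}\,t_n>\frac{t_n}p>2t_n .
$$

Therefore $2s_n>2a_{n-1}+2qt_n=2t_n$, and also $2s_n>qr_n>(1-p)t_n/p$. By (2.2), $q_n\ge\omega(t_n)s_n/t_n\ge1-p$. Hence $t_{n+1}\ge t_n/p$ and $\omega(t_{n+1})\ge\omega(t_n)/p\ge2$. This contradicts $t_{n+1}<r$. ∎

The next lemma produces operators that satisfy (2.5) and have prescribed values and derivatives. Its proof uses two standard devices, logarithmic cutoffs and mollification. A tilde marks the functions (2.1) built from $\tilde L$.

**Lemma 4.3.** *Let $E$ be a finite-dimensional real normed space. Let $\tilde L$ be a positive nondecreasing $C^1$ function on $[0,\infty)$ with $\tilde L<L$ on $[0,r]$. Let $\xi_1,\dots,\xi_k$ be nonzero points on distinct rays from $0$, and let $S_i$ be linear operators on $E$ with $\|S_i\|\le1$ and*

$$
\|\lambda\xi_i-\mu\xi_j\|\ge\lambda\|S_i\xi_i\|+\mu\|S_j\xi_j\|\qquad(i\ne j,\ \ \lambda,\mu\ge0).\tag{4.5}
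$$

*Then there is a $C^1$ map $\Phi:E\to E$ with $\Phi(0)=0$ and $\Phi'(0)=0$ such that $f(x)=x-\Phi(x)$ satisfies (2.5) on $\mathbf B(0,r)$ and, with $\hat\xi_i=\xi_i/\|\xi_i\|$,*

$$
\Phi(\xi_i)=\tilde\varphi(\|\xi_i\|)S_i\hat\xi_i,\qquad\Phi'(\xi_i)=\tilde\omega(\|\xi_i\|)S_i .
$$

*Proof.* It suffices to find a $C^1$ map $g:E\to E$ with $g(0)=0$ and

$$
\|g'(x)\|\le\|x\|L(\|x\|)\quad(\|x\|\le r),\qquad g'(\rho\hat\xi_i)=\rho\tilde L(\rho)S_i\quad(\rho>0).\tag{4.6}
$$

Indeed, $\Phi(x)=\int_0^1\sigma^{-2}g(\sigma x)\,d\sigma$ is then of class $C^1$, and

$$
\Phi'(x)-\Phi'(\tau x)=\int_\tau^1\sigma^{-1}g'(\sigma x)\,d\sigma .
$$

This gives (2.5) and $\Phi'(\rho\hat\xi_i)=\tilde\omega(\rho)S_i$. Integration along the ray gives $\Phi(\xi_i)$.

*Step 1: a Lipschitz map with the right values.* Put $c_i=\|S_i\xi_i\|$ and

$$
b_i(x)=\sup_{\lambda\ge0}\,(\lambda c_i-\|x-\lambda\xi_i\|)_+ .
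$$

Each $b_i$ is positively homogeneous and $1$-Lipschitz, and $b_i(\xi_i)=c_i$. By (4.5), the open sets $\{b_i>0\}$ are disjoint and $b_j(\xi_i)=0$ for $j\ne i$. Let

$$
\Theta(x)=\sum_{c_i>0}b_i(x)\,S_i\xi_i/c_i .
$$

A segment joining $\{b_i>0\}$ to $\{b_j>0\}$ contains a common zero of $b_i$ and $b_j$. Hence $\Theta$ is $1$-Lipschitz. It is also positively homogeneous, and $\Theta(\xi_i)=S_i\xi_i$.

The function $\nu(\rho)=\tilde\psi(\rho)/\rho$ is nondecreasing, and $\nu+\rho\nu'=\rho\tilde L$. So $g_0(x)=\nu(\|x\|)\Theta(x)$ has local Lipschitz constant at most $\|x\|\tilde L(\|x\|)$ at $x$. Moreover $g_0(\rho\hat\xi_i)=\tilde\psi(\rho)S_i\hat\xi_i$.

*Step 2: smoothing.* All estimates below are for $0<\|x\|\le r$. The letter $C$ denotes constants independent of $x$ and of the small parameters $\eta,\delta$. Let $|\cdot|$ be a Euclidean norm, let $K$ be a smooth compactly supported probability density on $E$, and put

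$$
g_*(x)=\int g_0(x+\eta|x|w)K(w)\,dw .
$$

A change of variables shows that $g_*$ is smooth away from $0$. By Step 1,

$$
\|g_*'(x)\|\le\|x\|(\tilde L(\|x\|)+C\eta),\qquad\|g_*(x)-g_0(x)\|\le C\eta\|x\|^2 .
$$

*Step 3: local models.* Choose linear functionals $J_i$ with $\|J_i\|=J_i\hat\xi_i=1$, and let $d_i(x)$ be the distance from $x$ to the $i$th ray. For $\rho=J_ix>0$ define

$$
g_i(x)=\tilde\psi(\rho)S_i\hat\xi_i+\rho\tilde L(\rho)S_i(x-\rho\hat\xi_i).
$$

Then

$$
g_i'(x)h=\rho\tilde L(\rho)S_ih+(\rho\tilde L(\rho))'\,(J_ih)\,S_i(x-\rho\hat\xi_i).
$$

So on the ray, $g_i$ agrees with $g_0$ and has the derivative required in (4.6). Note that $\rho\le\|x\|$ and $\|x-\rho\hat\xi_i\|\le2d_i(x)$. For small $\delta$ the cones $V_i=\{x\ne0:d_i(x)\le\delta\|x\|\}$ are disjoint, $J_i>0$ on $V_i$, and on $V_i$

$$
\|g_i'(x)\|\le\|x\|(\tilde L(\|x\|)+C\delta),\qquad\|g_i(x)-g_0(x)\|\le C\|x\|d_i(x).
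$$

*Step 4: patching.* Let $\alpha_i(x)$ be the Euclidean angle between $x$ and $\xi_i$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi_i=\chi(M^{-1}\log\alpha_i)$, with value $1$ on the ray. For $M$ large, depending on $\delta$, the function $\chi_i$ is supported in $V_i$ and satisfies

$$
\|\chi_i'(x)\|\,d_i(x)\le C/M\le\delta,\qquad\|\chi_i'(x)\|\,\|x\|\le C_\delta .
$$

Set $g=g_*+\sum_i\chi_i\,(g_i-g_*)$ and $g(0)=0$. Then $g=g_i$ in a cone around the $i$th ray, and the estimates above give

$$
\|g'(x)\|\le\|x\|\big(\tilde L(\|x\|)+C\delta+C(1+C_\delta)\eta\big).
$$

Choosing first $\delta$ and then $\eta$ small yields (4.6). Since $g(x)=O(\|x\|^2)$, the map $g$ is also $C^1$ at $0$. ∎

**Theorem 4.2.** *The radius $r^*$ in Theorem 4.1 is optimal for every $L$. More precisely, let $r^*<t_0<r$. Then there are a finite-dimensional real $\ell^1$ space $E$, a $C^1$ map $f:E\to E$ with $f(0)=0$ and $f'(0)=I$ that satisfies (2.5) on $\mathbf B(0,r)$, and a point $x_0$ with $\|x_0\|=t_0$ from which (1.1) breaks down.*

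*Proof.* *Step 1: choice of $\tilde L$.* Choose $\kappa>1$ with $t_0/\kappa>r^*$. Choose a positive nondecreasing $C^1$ function $\tilde L$ with $L/\kappa\le\tilde L<L$ on $[0,r]$. By (2.2), for $\kappa t\le r$,

$$
\tilde\omega(\kappa t)\ge\omega(t),\qquad\tilde\varphi(\kappa t)\ge\kappa\varphi(t),\qquad\tilde\psi(\kappa t)\ge\kappa\psi(t).
$$

Compare the recursion for $\tilde L$ from $t_0$ with the recursion for $L$ from $t_0/\kappa$, using the same escape level $r$. By induction, until the first one escapes, its terms $t_n,s_n$ are at least $\kappa$ times those of the second. The second escapes, so the first escapes too, say at step $N$.

Multiplying $\tilde L$ by a constant slightly larger than $1$ increases $t_n$ and $s_n$ strictly and continuously for $1\le n\le N$. We may therefore assume $t_N\ne r$ and $\max(t_N,s_N)>r$. From now on the sequences (4.1) are those of $\tilde L$, and Lemma 4.2 applies to them.

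*Step 2: the orbit.* Let $E$ be the $\ell^1$ space with unit vectors $w_{-1}$ and $v_n,e_n,w_n$ for $0\le n\le N$. For $0\le n<N$, define an operator $S_n$ of norm one by

$$
v_{n-1},e_{n-1},w_{n-1}\mapsto-e_n,\qquad v_n\mapsto e_n,\qquad e_n,w_n\mapsto w_n,\qquad v_{n+1}\mapsto-w_n .
$$

All other unit vectors are sent to $0$, and $v_{-1},e_{-1}$ are omitted. Put

$$
x_0=y_0=t_0w_{-1},\qquad u_0=a_0e_0,\qquad u_n=\tilde\varphi(t_n)v_n+q_nt_ne_n\quad(n\ge1),
$$

$$
x_{n+1}=(I-q_nS_n)^{-1}u_n,\qquad z_{n+1}=(I-q_nS_n)^{-1}\big(\tilde\varphi(t_{n+1})v_{n+1}-q_nS_nx_{n+1}\big),
$$

and $y_{n+1}=(x_{n+1}+z_{n+1})/2$.

The operator $S_n$ maps the cone generated by $v_n,e_n,w_n$ into the cone generated by $e_n,w_n$, and preserves norms there. By the Neumann series, $x_{n+1}$ lies in the first cone and $\|x_{n+1}\|=a_n/(1-q_n)=t_{n+1}$.

The vector $\tilde\varphi(t_{n+1})v_{n+1}-q_nS_nx_{n+1}$ is a nonnegative combination of $v_{n+1},-e_n,-w_n$. Each of these is mapped by $S_n$ to $-w_n$. Hence $S_nz_{n+1}=-r_{n+1}w_n$, and as in (4.4),

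$$
2y_{n+1}=u_n+\tilde\varphi(t_{n+1})v_{n+1}-q_nr_{n+1}w_n.\tag{4.7}
$$

The three terms have disjoint supports, so $\|y_{n+1}\|=s_{n+1}$. Moreover

$$
S_nx_n=-t_ne_n\quad(0\le n<N),\qquad S_ny_n=(s_n-a_{n-1})e_n\quad(1\le n<N).\tag{4.8}
$$

*Step 3: the operator.* We apply Lemma 4.3 to the following data:

- the point $x_0$, with the operator $S_0$;
- the points $y_n$ for $1\le n<N$, with the operators $S_n$;
- the points $x_n$ with $1\le n\le N$ and $t_n<r$, each with the operator that maps every unit vector to $v_n$.

By (4.7), their supports and signs show that these points lie on distinct rays.

It remains to check (4.5). In $\ell^1$,

$$
\|\lambda\xi-\mu\xi'\|=\lambda\|\xi\|+\mu\|\xi'\|-2\sum\min(\lambda|\xi(j)|,\mu|\xi'(j)|),
$$

where the sum runs over the coordinates $j$ in which $\xi$ and $\xi'$ are nonzero and have the same sign. Only two kinds of pairs have such coordinates.

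- For $(\xi,\xi')=(y_n,x_n)$, they lie in the support of $u_{n-1}$, where $y_n$ has mass $a_{n-1}/2$.
- For $(\xi,\xi')=(y_n,x_{n+1})$ or $(y_n,y_{n+1})$, the only one is $v_n$. There $y_n$ has mass $\tilde\varphi(t_n)/2$, which is at most $a_{n-1}/2$ by Lemma 4.2(ii).

In both cases the subtracted term is at most $\lambda a_{n-1}$. By (4.8) and Lemma 4.2(i), this equals $\lambda(\|y_n\|-\|S_ny_n\|)$. So (4.5) holds.

The map $\Phi$ of Lemma 4.3 satisfies $\Phi(x_0)=-\tilde\varphi(t_0)e_0$ and $\Phi'(y_n)=q_nS_n$ for $0\le n<N$. At the other listed points $x_n$ it satisfies $\Phi(x_n)=\tilde\varphi(t_n)v_n$. By (4.8), $\Phi(x_n)-\Phi'(y_n)x_n=u_n$ for $n<N$.

Comparison with (4.3) shows that (1.1), applied to $f(x)=x-\Phi(x)$, follows the orbit of Step 2 up to $x_N$, and up to $y_N$ if $t_N<r$. Thus $x_N$ or $y_N$ has norm greater than $r$. Remark 2.1 completes the proof. ∎

## 5. COROLLARIES OF THE CONVERGENCE THEOREMS

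We now take two particular functions $L$. Decimal values of the sequences are rounded.

**Example 5.1.** Let $L$ be constant, so that $r=1/L$ and $b=1/(2L)$. By scaling we may take $L=1$.

For $\theta=1$ and $\beta=0.495$, the recursion (2.7) gives

$$
s_1-t_1\approx0.061256,\qquad s_2-t_2\approx0.028116,\qquad s_3-t_3\approx0.012495,\qquad\beta_3\approx0.005018 .
$$

Since $2D_k=(s_k-t_k)^2$, the left side of (2.8) with $N=3$ is less than $0.4999<b$.

For (4.1) with $t_0=0.603$, the pairs $(t_n,s_n)$, $n\ge1$, begin

$$
(0.458,\,0.433),\quad(0.534,\,0.365),\quad(0.532,\,0.336),
$$

and (T) applies. With $t_0=0.604$ they begin

$$
(0.461,\,0.437),\quad(0.547,\,0.379),\quad(0.575,\,0.378),\quad(0.615,\,0.414),\quad(0.76,\,0.58),
$$

and $t_6>1$. Theorems 3.1, 4.1 and 4.2 now give two corollaries.

**Corollary 5.1.** *Suppose that $\|f'(x_0)^{-1}(f'(x')-f'(x))\|\le L\|x'-x\|$ on $\overline{\mathbf B}(x_0,1/L)$. If $L\|f'(x_0)^{-1}f(x_0)\|\le0.495$, then (1.1) converges to a zero of $f$ in this ball.*

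**Corollary 5.2.** *Let $f(x^*)=0$, and suppose that (2.5) holds with a constant $L$. Then (1.1) converges to $x^*$ from every point of $\mathbf B(x^*,0.603/L)$. The optimal radius for this class is at most $0.604/L$.*

**Remark 5.1.** For constant $L$, the formula of [14] gives the radius $0.4/L$. Additional smoothness cannot raise the radius above $2/(3L)$: for $f(x)=x-Lx^2/2$ and $x_0=2/(3L)$, the point $x_2=2/L$ is the other zero.

Proposition 3.1 uses a nonconstant $L$. We do not know whether $0.495$ in Corollary 5.1 can be replaced by Kantorovich's constant $1/2$.

**Example 5.2.** Let $L(u)=2\gamma/(1-\gamma u)^3$ on $[0,r]$, where $r=(1-1/\sqrt2)/\gamma$. Then $b=(3-2\sqrt2)/\gamma$. For $\gamma=1$,

$$
\omega(t)=\frac1{(1-t)^2}-1,\qquad\varphi(t)=\frac{t^2}{1-t},\qquad\psi(t)=\frac{t^2}{(1-t)^2}.
$$

From $t_0=0.210$, the recursion (4.1) gives the pairs $(0.178,\,0.165)$, $(0.203,\,0.137)$, $(0.185,\,0.110)$, and (T) applies. From $t_0=0.211$ it gives $(0.182,\,0.172)$, $(0.228,\,0.168)$, and then $t_3\approx0.304>r$.

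**Corollary 5.3.** *Suppose that (2.3) holds with this $L$. If*

$$
\gamma\|f'(x_0)^{-1}f(x_0)\|\le\tfrac{54}{55}(3-2\sqrt2)=0.1684\ldots,
$$

*then (1.1) converges to a zero of $f$ in $\overline{\mathbf B}(x_0,r)$.*

**Corollary 5.4.** *Let $f(x^*)=0$, and suppose that (2.5) holds with this $L$. Then (1.1) converges to $x^*$ from every point of $\mathbf B(x^*,0.210/\gamma)$. The optimal radius for this class is at most $0.211/\gamma$.*

**Remark 5.2.** The radius in [14, Corollary 5.4] is about $0.126/\gamma$. The optimal radius for Newton's method under (2.5) is $(5-\sqrt{17})/(4\gamma)\approx0.219/\gamma$; see [11].

## REFERENCES

1. I. K. Argyros, R. Iakymchuk, S. M. Shakhno and H. P. Yarmola, On an improved convergence analysis of a two-step Gauss-Newton type method under generalized Lipschitz conditions, *Carpathian J. Math.*, **36** (2020).

2. I. K. Argyros and H. Ren, On the convergence of efficient King-Werner-type methods of order $1+\sqrt2$, *J. Comput. Appl. Math.*, **285** (2015), 169-180.

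3. E. Cárdenas, R. Castro and W. Sierra, A Newton-type midpoint method with high efficiency index, *J. Math. Anal. Appl.*, **491** (2020), 124381.

4. S. George, I. K. Argyros, A. Kunnarath and P. Jidesh, On the order of convergence and the dynamics of Werner-King's method, *Contemp. Math. (Singapore)*, **4** (2023), 99-117.

5. D. F. Han and X. H. Wang, Convergence on a deformed Newton method, *Appl. Math. Comput.*, **94** (1998), 65-72.

6. Z. D. Huang, On the convergence of King-Werner iteration method in Banach space, *J. Comput. Math.*, **18** (2000), 457-466.

7. R. F. King, Tangent methods for nonlinear equations, *Numer. Math.*, **18** (1972), 298-304.

8. F. A. Potra, A superquadratic variant of Newton's method, *SIAM J. Numer. Anal.*, **55** (2017), 2863-2884.

9. J. F. Traub and H. Woźniakowski, Convergence and complexity of Newton iteration for operator equations, *J. Assoc. Comput. Mach.*, **26** (1979), 250-258.

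10. X. H. Wang, Convergence of Newton's method and inverse function theorem in Banach space, *Math. Comp.*, **68** (1999), 169-186.

11. X. H. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, *IMA J. Numer. Anal.*, **20** (2000), 123-134.

12. X. H. Wang, C. Li and M. J. Lai, A unified convergence theory for Newton-type methods for zeros of nonlinear operators in Banach spaces, *BIT*, **42** (2002), 206-213.

13. W. Werner, Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung, *Numer. Math.*, **32** (1979), 333-342.

14. X. Ye, C. Li and L. Hou, Convergence criterion and convergence ball of the King-Werner method under the radius Lipschitz condition, *Taiwanese J. Math.*, **11** (2007), 239-253.
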